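# Learning with Graph Mincuts: a Proof without Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data can stand in for labels when the classes occupy thick, well-separated regions. Blum and Chawla (2001) made this precise with a sample complexity theorem for their graph mincut algorithm. Their argument builds a net of balls, bounds its size by packing, and routes paths through it. We give a short, complete proof that needs none of these steps. Instead we draw one extra random point and estimate the probability of a single event in two ways. The proof recovers the original bound on unlabeled data and saves a logarithmic factor in the labeled data.

## 1. Introduction

When labels are scarce, a natural strategy is to join nearby examples by edges and let the known labels spread through the resulting graph. The algorithm of Blum and Chawla (2001) does this by computing a minimum cut. Three of their theorems are direct calculations showing that its output is self-consistent. The fourth, their Theorem 4.1, shows that the output is *correct*, and we take it as their main theorem. It concerns data drawn from $k$ round regions that are at least $\delta$ apart. With $V_r$ denoting the volume of a ball of radius $r$, it states that

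$$O\Big(\frac{k}{\epsilon}\log k\Big)\ \text{labeled}\quad\text{and}\quad O\Big(\frac{1}{V_{\delta/4}}\log\frac{1}{V_{\delta/8}}\Big)\ \text{unlabeled}$$

examples give error $O(\epsilon)$ on the unlabeled data with high probability.

The difficulty is to show that the sample leaves no large hole, when there are infinitely many places a hole could be. The usual remedy is to reduce to finitely many. Blum and Chawla, following Tenenbaum et al. (2000), use a greedily chosen net. Later covering bounds likewise use maximal separated sets (Reznikov & Saff, 2015; Kinger et al., 2026) or partitions (Alvarado et al., 2022). Balcan et al. (2015), who analyze a closely related single-linkage learner, appeal instead to VC theory for balls.

Here we show that no such reduction is needed, because of the following observation.

> A heavy ball chosen independently of the sample is unlikely to be empty. But if the sample has a hole, then a randomly placed ball has a fair chance of being both heavy and empty. So holes are unlikely.

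The ingredients are classical. Computing the expected volume of a random set with a test point goes back to Robbins (1944). Passing from small uncovered volume to full coverage by enlarging the bodies is an idea of Rogers (1957), who combines it with a packing (see Naszódi, 2016). For the labeled data we use the counting argument of Blumer et al. (1987), applied to unions of regions as in Balcan et al. (2015). Our covering lemma may well be folklore, although we have not seen it used for this theorem. None of these results is assumed below, and the only tail bound we use is Markov's inequality.

Section 2 recalls the algorithm and the model. Section 3 contains the whole proof. Section 4 gives a refinement that the proof suggests, and Section 5 concludes.

## 2. The Algorithm and the Generative Model

The input is a set $L$ of $m$ examples labeled positive or negative, and a set $U$ of $n$ unlabeled examples. The algorithm has three steps.

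1. Join two examples by an edge of weight 1 whenever their distance is less than $\delta$.
2. Join a source to the positive examples of $L$, and a sink to the negative ones, by edges of infinite weight.
3. Find a minimum source-sink cut. Label the source side positive and the sink side negative.

In the model, examples are drawn independently from the uniform distribution $\mu$ on a union of regions $R_1,\dots,R_k\subseteq\mathbb{R}^D$ of total volume 1. Each region has a single true label, and distinct regions are at distance at least $\delta$. We write $B(x,r)$ for the open ball of radius $r$ about $x$, and call $\mu(A)$ the *mass* of $A$.

The *interior* $I_i$ of $R_i$ consists of its points at distance at least $\delta/4$ from its boundary. Thus $B(z,\delta/4)\subseteq R_i$ for every $z\in I_i$. We call the set of points of $R_i$ within distance $\delta/4$ of $I_i$ its *core* $C_i$. The rest of $R_i$ forms its *tendrils*.

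Each region is assumed to be *$(\epsilon,\delta/4)$-round*: its interior is connected and non-empty, and its tendrils hold at most an $\epsilon$ fraction of its volume, where $0<\epsilon<1$. In particular, the tendrils have total mass at most $\epsilon$. These are exactly the hypotheses of Blum and Chawla.

## 3. Result #1: the Blum–Chawla Theorem

We state the theorem with explicit constants and an explicit confidence parameter.

**Theorem 3.1** *In the model of Section 2, let $0<\eta<1$ and suppose that*

$$m\ \ge\ \frac{k+\ln(1/\eta)}{\epsilon},\qquad n\ \ge\ \frac{1}{V_{\delta/4}}\ln\frac{1}{\eta V_{\delta/8}}.$$

*Then, with probability at least $1-3\eta$, the fraction of $U$ misclassified by any minimum cut is at most*

$$\min\Big\{\frac{2\epsilon}{\eta},\ \ 4\epsilon+\frac{\ln(1/\eta)}{n}\Big\}.$$

Note: We have $V_{\delta/8}\le V_{\delta/4}/2\le 1/2$. So for any fixed confidence this is the original statement, with $O(k/\epsilon)$ labels in place of $O((k/\epsilon)\log k)$.

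Call a point $z\in I_1\cup\dots\cup I_k$ a *hole* if $B(z,\delta/2)$ contains no point of $U$. The proof rests on two lemmas.

**Lemma 3.2** *The probability that a hole exists is at most $e^{-nV_{\delta/4}}/V_{\delta/8}$.*

**Proof:** Draw one more point $y$ from $\mu$, independently of $U$. Call $y$ a *witness* if $B(y,3\delta/8)$ has mass at least $V_{\delta/4}$ but contains no point of $U$. Each fixed $y$ is a witness with probability at most $(1-V_{\delta/4})^n\le e^{-nV_{\delta/4}}$.

Now fix $U$ instead, and suppose it has a hole $z$. Every $y\in B(z,\delta/8)$ is then a witness, because

$$B(z,\delta/4)\ \subseteq\ B(y,3\delta/8)\ \subseteq\ B(z,\delta/2),$$

where the first ball has mass $V_{\delta/4}$ and the last contains no point of $U$. Since $B(z,\delta/8)$ has mass $V_{\delta/8}$,

$$V_{\delta/8}\cdot\Pr[\text{a hole exists}]\ \le\ \Pr[y\text{ is a witness}]\ \le\ e^{-nV_{\delta/4}}.\qquad ∎$$

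**Lemma 3.3** *If there is no hole, then any minimum cut is correct on every core that contains a labeled example.*

**Proof:** The true labeling cuts no edge, so neither does a minimum cut. Examples on opposite sides of it are therefore at least $\delta$ apart. Let $O_+$ and $O_-$ be the unions of the balls $B(x,\delta/2)$ over the examples $x$ on its positive and negative sides. These two sets are open and disjoint, and they cover $I_i$ because there is no hole. Being connected, $I_i$ lies in one of them, say $O_+$.

For any example $x\in C_i$, the ball $B(x,\delta/2)$ meets $I_i\subseteq O_+$, so $x$ is on the positive side. Thus all examples in $C_i$ receive the same label. If one of them is in $L$, that label is the true one. ∎

**Proof of Thm 3.1:** By Lemma 3.2, a hole exists with probability at most $\eta$.

Let $W$ be the union of the cores that contain no labeled example. There are $2^k$ unions of cores, and $L$ misses a given one of mass above $\epsilon$ with probability at most $e^{-\epsilon m}$. Hence $\Pr[\mu(W)>\epsilon]\le 2^ke^{-\epsilon m}\le\eta$.

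By Lemma 3.3, if there is no hole then the number of mistakes is at most the number $N$ of points of $U$ that lie in $W$ or in a tendril. Given any $L$ with $\mu(W)\le\epsilon$, the count $N$ is binomial with $n$ trials and success probability $p\le2\epsilon$. So

$$\mathbb{E}[N]\le 2\epsilon n,\qquad \mathbb{E}[e^N]=(1+(e-1)p)^n\le e^{4\epsilon n}.$$

By Markov's inequality, applied to $N$ or to $e^N$, the probability that $N$ exceeds the smaller of $2\epsilon n/\eta$ and $4\epsilon n+\ln(1/\eta)$ is at most $\eta$. Adding the three failure probabilities gives the theorem. ∎

### 3.1 Discussion

The proof differs from the original sketch in three places.

- **Coverage.** The sketch chooses a maximal family of balls, shows that they cover the interiors, shows that the half-size balls are disjoint, counts them by volume, and takes a union bound. Lemma 3.2 reaches the same estimate from one chain of inclusions.
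- **Propagation.** The sketch asserts that the occupied balls provide paths to a labeled example. Justifying this takes a further connectivity argument about the net. Lemma 3.3 applies the definition of connectedness to the two sides of the cut, so no path is built.
- **Labels.** The sketch discards light regions and collects a label in every remaining one. We bound the missed mass directly, which removes both the case distinction and the factor $\log k$.

The final binomial step converts mass into a fraction of $U$. Both arguments need it, although the sketch leaves it implicit.

One could also obtain coverage by quoting the $\epsilon$-net theorem for balls (Haussler & Welzl, 1987). That relies on a harder result and asks for order $(D/V_{\delta/4})\log(1/V_{\delta/4})$ examples, so it does not recover the stated bound.

Nothing is lost if "high probability" is read as probability tending to 1. Taking the threshold $5\epsilon n$ in the last step shows that, for all $m$ and $n$, the error exceeds $5\epsilon$ with probability at most

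$$\frac{e^{-nV_{\delta/4}}}{V_{\delta/8}}+2^ke^{-\epsilon m}+e^{-\epsilon n}.$$

At the original sample sizes, with leading constant $c$ and natural logarithms, the first two terms are $V_{\delta/8}^{\,c-1}$ and $(2/k^c)^k$. The third comes from the shared binomial step.

## 4. Result #2: a Bound Free of the Dimension

Since $\ln(1/V_{\delta/8})=\ln(1/V_{\delta/4})+D\ln2$, the bound on $n$ contains a term that grows with the dimension even when $V_{\delta/4}$ is held fixed. This term can be removed by drawing the extra point differently. We use the averaging device of Maurey (see Pisier, 1981).

**Proposition 4.1** *Write $V=V_{\delta/4}$. Theorem 3.1 remains true if the condition on $n$ is replaced by*

$$n\ \ge\ \frac1V\ln\frac{5}{\eta V^5}.$$

**Proof:** In the proof of Lemma 3.2, let $y$ be the average of five fresh points drawn from $\mu$. The upper bound $e^{-nV}$ on the probability of a witness still holds, since it holds for each fixed $y$.

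Given a hole $z$, all five points fall in $B(z,\delta/4)$ with probability $V^5$. Conditioned on this, they are independent with mean $z$, so

$$\mathbb{E}\,\|y-z\|^2\ \le\ \tfrac15(\delta/4)^2\ =\ \tfrac45(\delta/8)^2.$$

By Markov's inequality, $y$ then lies in $B(z,\delta/8)$, and so is a witness, with probability at least $1/5$. Hence a hole exists with probability at most $5e^{-nV}/V^5\le\eta$. The rest of the proof is unchanged. ∎

## 5. Conclusions

The sample complexity theorem for graph mincuts follows from three short observations. A random ball detects any hole in the sample with fair probability. Without holes, a cut of value zero cannot split a core. The cores that receive no label have little mass. At any fixed confidence, these show that $O(k/\epsilon)$ labeled and $O((1/V_{\delta/4})\log(2/V_{\delta/4}))$ unlabeled examples suffice, with constants independent of the dimension.

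Like the original argument, ours depends on the true labeling being a cut of value zero. It would be interesting to find an equally short analysis for noisy labels, where this fails.
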